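\documentclass[times,twocolumn,final,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vopt}{v_{*}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A counting proof that any number of voters can be optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bax showed that, for a majority vote among classifiers drawn without replacement from an ensemble, each odd number of voters is the best choice for some distribution of examples. We give a short proof that uses only the meaning of a majority and an average. We build a few equally likely examples on which each set of voters of the desired size makes at most one mistake, some make none, and each set of any other odd size makes at least one. So the desired size is the unique optimum, and the conclusion extends to non-uniform selection of voters.
\end{abstract}

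\end{frontmatter}

\section{Introduction}
More voters do not always make a better ensemble classifier. Extra voters help on examples that most classifiers get right and hurt on examples that most get wrong. For votes that are independent given the example, \citet{chen24} locate the best number of votes for a mixture of easy and hard examples, and \citet{liu26} characterizes all possible curves of accuracy against number of votes. For conditions under which enlarging a random subcommittee of a fixed committee improves its decisions, see \citet{berend05,berend07}.

This paper concerns the main theorem of \citet[Theorem~4]{bax21}: if voters are drawn without replacement from $m$ classifiers, then any odd $\vopt \leq m$ can be the number of voters with the lowest error rate. If ties for lowest count, then this is trivial, because an ensemble that never errs makes all numbers of voters tie. The substance of Bax's argument is that $\vopt$ can be strictly better than every other odd number. We prove that strict form, for both odd and even $m$.

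The only earlier proof we know is Bax's. It treats the smallest and largest values of $\vopt$ separately. For the others, it mixes examples on which $\frac{\vopt-1}{2}$ classifiers err with examples on which $m - \frac{\vopt+1}{2}$ err. It applies a monotonicity theorem for hypergeometric tails, proved by a calculation with binomial coefficients, and it takes the weight of the first kind of example sufficiently close to one. We borrow those two error counts from that proof. What we add is a choice of weights, and of which classifiers err on which examples, that lets us judge each set of voters on its own. This removes the separate cases, the monotonicity theorem, and the limit, and no tail probability has to be computed or bounded.

Section~\ref{section_example} defines terms and works through a small case. Section~\ref{section_proof} contains the whole proof. Section~\ref{section_more} strengthens the conclusion and gives a short, separate proof of Bax's monotonicity theorem.

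\section{Can three voters beat both one and five?} \label{section_example}
Fix an ensemble of $m$ classifiers, and call an odd-sized subset of them a \emph{panel}. A panel \emph{misses} an example if a majority of its members are wrong on it. For odd $v \leq m$, draw a panel of size $v$ uniformly at random, independently draw an example, and let $R(v)$ be the probability of a miss. This is the error rate for $v$ voters.

There are two ways to compute it. Conditioning on the example gives Bax's expression,
\begin{equation}
R(v) = \sum_{i=0}^{m} w_i \, r(m,i,v), \label{by_example}
\end{equation}
where $w_i$ is the probability that exactly $i$ classifiers are wrong, and $r(m,i,v)$ is the probability that a random panel of size $v$ draws a majority of its members from a given set of $i$ classifiers. We condition on the panel instead: $R(v)$ is the average, over panels of size $v$, of their individual error rates.

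For example, take five classifiers and three equally likely examples, with errors marked by $\times$:
\begin{center}
\begin{tabular}{c|ccccc}
 & 1 & 2 & 3 & 4 & 5 \\ \hline
$x_0$ & & & $\times$ & $\times$ & $\times$ \\
$x_1$ & & $\times$ & & & \\
$x_2$ & $\times$ & & & &
\end{tabular}
\end{center}
Each single classifier misses one example, and the panel of five misses $x_0$. A panel of three can miss only $x_0$, and it misses nothing if it includes classifiers 1 and 2. So $R(3) < \frac{1}{3} = R(1) = R(5)$.

\section{Any number of voters can be optimal} \label{section_proof}
The same pattern works in general:

\begin{theorem}[Bax] \label{main_thm}
Let $m$ be a positive integer, and let $\vopt$ be odd, with $1 \leq \vopt \leq m$. Then some distribution $(w_0, \ldots, w_m)$ gives $R(\vopt) < R(v)$ for all odd $v \leq m$ other than $\vopt$.
\end{theorem}

\begin{proof}
Write $\vopt = 2h-1$, and call classifiers $1, \ldots, h$ \emph{specialists}. Take $h+1$ equally likely examples:
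\begin{itemize}
\item On $x_0$, the specialists are right, and all other classifiers are wrong.
\item On $x_j$, for $1 \leq j \leq h$, the $h-1$ specialists other than $j$ are wrong, and all other classifiers are right.
\end{itemize}
Let $w_i$ be the fraction of these examples on which exactly $i$ classifiers are wrong.

In a panel of size $2h-1$, a majority takes $h$ members. So such a panel can miss only $x_0$, and it misses nothing if it includes all the specialists. At least one such panel includes them all, so averaging gives
\begin{equation}
R(\vopt) < \frac{1}{h+1}.
\end{equation}

Now consider a panel, of any odd size, that misses nothing. It is right on $x_0$, so its specialists form a majority. It includes each specialist $j$, because otherwise that whole majority would be wrong on $x_j$. So $h$ members form a majority of the panel, but the $h-1$ members that are wrong on $x_1$ do not. The only such odd size is $2h-1$. Hence every panel of size $v \neq \vopt$ misses at least one example, and averaging gives
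\begin{equation}
R(v) \geq \frac{1}{h+1}. \qedhere
\end{equation}
\end{proof}

The distribution is explicit. It puts weight $\frac{h}{h+1}$ on $h-1$ errors and weight $\frac{1}{h+1}$ on $m-h$ errors. (If $\vopt = m$, then the two counts coincide and the weights add.) Notice that these two weights do not depend on $m$. Also, by Equation~\ref{by_example}, every ensemble with this distribution of error counts has the same error rates $R(v)$, whether or not it has specialists. They are only a device to make those rates easy to compare.

\section{Further results} \label{section_more}
The proof of Theorem~\ref{main_thm} uses nothing from this section.

\subsection{Other ways to select voters}
The proof compares individual panels before it averages, so it shows more than Theorem~\ref{main_thm} states. We can also prescribe the average error rate of the classifiers, which is fixed at $0.3$ in the numerical examples of \citet{bax21}.

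\begin{theorem} \label{panel_thm}
Let $m$ and $\vopt$ be as in Theorem~\ref{main_thm}, and let $0 < p < 1$. There are $m$ classifiers and a distribution of examples such that:
\begin{itemize}
\item the average classifier error rate is $p$,
\item each panel of size $\vopt$ has error rate at most that of each panel of any other size, and
\item all panels with the lowest error rate have size $\vopt$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{main_thm} shows that the uniform distribution on $x_0, \ldots, x_h$ has the last two properties. Let $q$ be its average classifier error rate, and let $\lambda = \min(p, 1-p)$. Draw from that distribution with probability $\lambda$. Use an example on which all classifiers are wrong with probability $p - \lambda q$, and one on which all are right with probability $1 - p - \lambda(1-q)$. These three probabilities are nonnegative and sum to one. The average classifier error rate is now $p$. Each panel's error rate changes from $e$ to $\lambda e + p - \lambda q$, which preserves all comparisons between panels, since $\lambda > 0$.
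\end{proof}

So $\vopt$ remains the unique optimum if we use the best panel of each size rather than a random one. The same holds for any method of drawing panels that is independent of the example and gives each panel of size $\vopt$ positive probability.

\subsection{Adding two voters}
Bax's monotonicity theorem \citep[Theorem~3]{bax21} is of interest in its own right, and it too can be proved without manipulating binomial coefficients. To compare $v$ voters with $v+2$, start from the even number between them. The idea that only near-ties matter is standard in the study of majority voting \citep{lam97}, and the analogous formula for independent votes appears in \citet{chen24} and \citet{liu26}.

\begin{theorem} \label{tie_thm}
Let $v = 2k-1$, with $k \geq 1$ and $v + 2 \leq m$. Suppose that $i$ of the $m$ classifiers are wrong, and let $T$ be the probability that a uniformly random set of $2k$ classifiers has exactly $k$ wrong. Then
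\begin{equation}
r(m,i,v+2) - r(m,i,v) = T \, \frac{2i-m}{2(m-2k)}.
\end{equation}
\end{theorem}

\begin{proof}
Draw the set of $2k$ classifiers. Removing a random member gives a uniformly random panel of size $v$. Adding a random non-member instead gives one of size $v+2$. If the set is not tied, then one side leads by at least two, so the two panels agree. If it is tied, then the smaller panel misses with probability $\frac{1}{2}$, and the larger one misses with probability $\frac{i-k}{m-2k}$. Subtract, and multiply by $T$.
\end{proof}

A tie is possible exactly when $i \geq k$ and $m - i \geq k$. So the difference is negative if $k \leq i < \frac{m}{2}$ and positive if $\frac{m}{2} < i \leq m-k$. It is zero if $i < k$ or $m-i < k$, and then $r(m,i,v)$ is zero or one, respectively, because one side is too small to supply a majority. These are the four cases of Bax's monotonicity theorem.

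\subsection{The size of the advantage -- future work}
In the proof of Theorem~\ref{main_thm}, a panel of size $\vopt$ misses nothing if it includes all the specialists, and it misses exactly one example otherwise. Every larger panel misses exactly one. So the advantage of $\vopt$ voters over any larger number is
\begin{equation}
\frac{1}{h+1} \binom{\vopt}{h} \Big/ \binom{m}{h}.
\end{equation}
This can be exponentially small in $m$. The same is true in Bax's proof, which uses the same two error counts. It would be interesting to find, for each $m$ and $\vopt$, the largest possible advantage of $\vopt$ over its closest competitor, since that advantage affects how much validation data is needed to identify the best number of voters.

\end{document}
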